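# A Short Proof for Quantile Optimization in Preference-based Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Weng and Xu showed that a quantile of the outcome of a Markov decision process can be optimized by binary search, and that deterministic wealth-Markovian policies suffice. We give a simpler proof, built on one lemma about upward closed sets of outcomes. It treats the lower and upper quantiles together, covers finite and infinite horizons, and quotes no theorem on Markov decision processes.

## 1 Introduction

A Markov Decision Process (MDP) describes an agent who acts repeatedly under uncertainty. Her policies are usually ranked by expected total reward. When outcomes can be ordered but not averaged, or when she wants a guarantee that holds with a prescribed probability, a quantile is a more natural objective.

Gilbert, Weng and Xu [2016], hereafter GWX, studied this objective for general preferences over histories. Their main result is that a binary search over threshold problems yields an ε-optimal policy (Proposition 1). They also describe optimal policies at finite horizon (Proposition 2) and at infinite horizon (Proposition 3). Their argument first characterizes each optimal quantile through an envelope of distribution functions. The lower quantile then needs a correction involving the predecessor of the optimum, and the infinite horizon relies on the theory of total-reward MDPs.

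**Our contribution:** We prove all three propositions without these steps. The key observation is that *a policy that maximizes the probability of an upward closed set has its quantile in that set whenever any policy does*. Applied to the sets tested by the search, this gives Proposition 1. Applied to the set of outcomes at least as good as the optimum, it gives Propositions 2 and 3. We construct the maximizing policies directly, and we repair two boundary cases of the published pseudocode.

Section 2 fixes the model. Sections 3 and 4 state the results for finite and infinite horizons, with the propositions numbered as in GWX. Section 5 compares the two proofs, Section 6 credits earlier work, and Section 7 concludes. Complete proofs follow the references.

## 2 Background

### 2.1 Markov Decision Process

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, transition probabilities $\mathcal P(s,a,s')$, rewards $r(s,a)$ and an initial state $s_0$. A $t$-history is a sequence $(s_0,a_0,\dots,a_{t-1},s_t)$. A policy chooses the next action, possibly at random, as a function of the history. The horizon $T$ is finite until Section 4.

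### 2.2 Preferences over Histories

Rewards need not be numbers. They are accumulated by an arbitrary operation $\circ$ into a *wealth*:
$$W_0=w_0,\qquad W_{t+1}=W_t\circ r(s_t,a_t).$$
The final wealth $W=W_T$ ranges over a finite set $L$ of *levels*, totally ordered by $\preceq$. For a function $V$ of state and wealth, we write
$$(P_aV)(s,x)=\sum_{s'}\mathcal P(s,a,s')\,V\bigl(s',x\circ r(s,a)\bigr).$$
At finite horizon $\circ$ may also depend on $t$, as it does for discounted sums. This changes nothing below.

Thresholds are taken from a totally ordered *scale* that contains $L$ and has endpoints $w_{\min}$ and $w_{\max}$. The scale carries a distance $d$ consistent with the order:
$$w\preceq x\preceq y\preceq w'\quad\Longrightarrow\quad d(x,y)\le d(w,w'). \tag{1}$$
As in GWX, the scale is either finite or a real interval with its usual distance. A special finite case is the *rank scale* $w_1\prec\dots\prec w_m$ with $d(w_i,w_j)=|i-j|$. A *mid-element* of $w$ and $w'$ is a threshold $x$ that minimizes $\max(d(w,x),d(x,w'))$.

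### 2.3 Quantile Criterion

The lower and upper $\tau$-quantiles of a policy $\pi$ are, respectively,
$$\min\{x\in L:\mathbb P^\pi(W\preceq x)\ge\tau\}\qquad(0<\tau\le1),$$
$$\max\{x\in L:\mathbb P^\pi(W\succeq x)\ge1-\tau\}\qquad(0\le\tau<1).$$
Fix $\tau$ and one of the two criteria, and denote its value by $q^\pi$. Since $L$ is finite, $q^*=\max_\pi q^\pi$ exists.

**Definition 1.** A policy $\pi$ is *optimal* if $q^\pi=q^*$, and *ε-optimal* if $d(q^\pi,q^*)\le\varepsilon$.

The following conventions let us handle both criteria at once.

| Criterion | A probability $p$ *passes* if | Set $U_w$ tested at threshold $w$ |
|---|---|---|
| lower quantile | $p>1-\tau$ | $\{x\in L:x\succ w\}$ |
| upper quantile | $p\ge1-\tau$ | $\{x\in L:x\succeq w\}$ |

## 3 Solving Algorithm

### 3.1 Binary Search

A *target* is an upward closed set $U\subseteq L$ such that $U$, if nonempty, has a least element and $L\setminus U$, if nonempty, has a greatest element. For finite $L$, every upward closed set is a target.

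**Lemma 1.** *Let $U$ be a target, and let $\pi$ maximize $\mathbb P^\pi(W\in U)$, with maximum $p$. Then*
$$p\text{ passes}\iff q^\pi\in U\iff q^*\in U.$$

Let $\mathit{solve}(U)$ return such a pair $(\pi,p)$. Section 3.2 shows how to compute it.

**Algorithm 1 (binary search of GWX).**

1. Set $\underline w\leftarrow w_{\min}$ and $\overline w\leftarrow w_{\max}$. Let $\pi^*$ be any policy.
2. While $d(\underline w,\overline w)>\varepsilon$ and $[\underline w,\overline w]$ contains an untested threshold:
   - choose such a threshold $w$, a mid-element of $\underline w$ and $\overline w$ if possible;
   - compute $(\pi,p)\leftarrow\mathit{solve}(U_w)$;
   - if $p$ passes, set $\underline w\leftarrow w$ and $\pi^*\leftarrow\pi$; otherwise set $\overline w\leftarrow w$.
3. Return $\pi^*$.

GWX take the largest mid-element after a pass and the smallest after a failure, whereas we allow any choice. We also initialize $\pi^*$ and forbid repeated tests. The following example shows why.

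**Example 1.** Let $T=1$, with two actions paying $0$ and $1$, the scale $\{0,1\}$ and the lower quantile. For $\varepsilon=1$, the published loop is skipped and its output is undefined. For $\varepsilon=1/2$, threshold $0$ passes and threshold $1$ fails. Neither test moves an endpoint, so the published loop never ends.

**Proposition 1.** *For every $\varepsilon>0$, Algorithm 1 stops and its output is ε-optimal. The number of calls to solve is at most*

- *$\max\bigl(0,\lceil\log_2((w_{\max}-w_{\min})/\varepsilon)\rceil\bigr)$ on a real interval;*
- *$\lceil\log_2m\rceil$ on the rank scale with $\varepsilon=1$;*
- *$\lceil\log_2m\rceil+2$ on the rank scale with $\varepsilon<1$, in which case the output is optimal.*

Our correctness argument also applies to the published pseudocode, unchanged, whenever that pseudocode returns a policy.

### 3.2 Dynamic Programming

**Definition 2.** A policy is *deterministic wealth-Markovian* if it plays $a_t=\delta_t(s_t,W_t)$ for some functions $\delta_t$. It is *stationary* if $\delta_t$ does not depend on $t$.

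**Algorithm 2 (functional backward induction [Liu and Koenig, 2006]).**

1. Set $V_T(s,x)=\mathbf 1_U(x)$.
2. For $t=T-1,\dots,0$, set $V_t=\max_aP_aV_{t+1}$, and let $\delta_t(s,x)$ be a maximizing action. Here $(s,x)$ ranges over the final states and wealths of $t$-histories.
3. Return the policy $(\delta_t)$ and the number $V_0(s_0,w_0)$.

**Lemma 2.** *Algorithm 2 computes $\mathit{solve}(U)$.*

Lemmas 1 and 2, applied to a single target, give the structure of optimal policies.

**Proposition 2.** *At finite horizon, some deterministic wealth-Markovian policy is optimal.*

## 4 Infinite Horizon

Now let the rewards be real numbers, either all nonpositive or all nonnegative. Put $W_t=\sum_{i<t}r(s_i,a_i)$ and $W=\lim_tW_t$. Let $D$ be the set of finite sums of rewards, including $0$, and let $L=D\cup\{-\infty,+\infty\}$.

*Every bounded subset of $D$ is finite.* Indeed, if $\rho$ is the least nonzero value of $|r|$, a sum of absolute value at most $c$ has at most $c/\rho$ nonzero terms. (If $r\equiv0$, then $D=\{0\}$.) This has two consequences.

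- The set $L$ is closed in $[-\infty,+\infty]$ and contains $W$. The quantiles of Section 2.3 therefore exist, by one-sided continuity of distribution functions.
- A nonempty subset of $L$ with a real upper bound has a greatest element, and one with a real lower bound has a least element. Hence $\{x\in L:x\ge w\}$ and $\{x\in L:x>w\}$ are targets for every real $w$. Also, $q^*$ is attained if the values $q^\pi$ have a real upper bound.

The proof of Lemma 1 does not involve the horizon, so the lemma holds here whenever $q^*$ is attained. Only Lemma 2 needs a replacement.

**Lemma 3.** *Let $w$ be real, and let $U$ be $\{x\in L:x\ge w\}$ or $\{x\in L:x>w\}$. Some stationary deterministic wealth-Markovian policy maximizes $\mathbb P^\pi(W\in U)$ over all policies.*

**Proposition 3.** *Some stationary deterministic wealth-Markovian policy is optimal if either*

*(i) all rewards are nonpositive, or*

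*(ii) all rewards are nonnegative and $\sup_\pi q^\pi<+\infty$.*

With an exact *solve*, Proposition 1 also carries over to any real interval $[w_{\min},w_{\max}]$ containing $q^*$. Take the initial $\pi^*$ from $\mathit{solve}(\{x\in L:x\ge w_{\min}\})$. Then $q^{\pi^*}\ge w_{\min}$ by Lemma 1, and the proof is the same.

GWX further remark, without proof, that stopping the recursion of Algorithm 2 when successive iterates differ by at most $\varepsilon'$ gives an $(\varepsilon+\varepsilon')$-optimal policy. This remark is not part of their propositions, and it fails in general.

**Example 2.** Let $0<\varepsilon,\varepsilon'<1$. In $s_0$, action $b$ pays $1$ and leads to a sink with zero rewards. Action $a$ pays $0$ and leads to a waiting state with zero rewards. At each step, the waiting state moves with probability $\varepsilon'$ to a state that pays $M>3$ and leads to the sink. Thus $a$ yields $M$ almost surely, and $q^*=M$.

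The second sweep of the recursion changes only the values at the waiting state, and by at most $\varepsilon'$. The recursion therefore stops by then, with $p=\mathbf 1_U(1)$. A search on $[0,M]$ rejects every threshold above $1$ and returns $b$, with error $M-1$.

## 5 Comparison of the Proofs

| Result | Ingredients in GWX | Ingredients here |
|---|---|---|
| Proposition 1 | Two envelope characterizations, a lemma on approximate optimality, and cited correctness of backward induction | Lemmas 1 and 2, and one loop invariant |
| Proposition 2 | Separate thresholds for the two quantiles, a predecessor argument, and selection from a finite set of policies | Lemmas 1 and 2 for $\{x\succeq q^*\}$ |
| Proposition 3 | A truncated auxiliary MDP, rewards for crossing the threshold, Theorem 7.1.9 of Puterman [1994], and a partition of policies; one of four cases is written out | Lemmas 1 and 3 for $\{x\ge q^*\}$, in all four cases |

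There are two sources of savings. First, Lemma 1 concerns sets rather than thresholds. The same set $\{x\succeq q^*\}$ then serves both quantiles, and no formula for $q^*$ is needed.

Second, the proof of Lemma 3 rewards the agent for *being* in the target rather than for crossing its boundary. Staying above a threshold, in case (i), and eventually reaching it, in case (ii), become the same problem. That problem needs only the easy inequality of the discounted Bellman equation, with no fixed-point theorem.

## 6 Related Work

The three propositions and the reduction to a search over thresholds are due to GWX. Adding accumulated reward to the state is an older device; see White [1987]. Algorithm 2 follows Liu and Koenig [2006], and our proof of Lemma 2 is the usual one for backward induction.

The other tools are also classical. For a single distribution, the link between a quantile and a tail probability is the basic property of generalized inverses. Selecting a rule that recurs as the discount factor tends to one goes back to Blackwell [1962], and it is a standard route to total-reward results such as the one GWX cite. The finiteness of bounded sets of reward sums is used by GWX, and earlier by Ummels and Baier [2013] for quantiles of reward-bounded reachability.

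Among later works, Li, Zhong and Brandeau [2022] and Hau et al. [2023] add the quantile level to the state. Their dynamic programs concern numerical rewards and rest on a decomposition theorem for quantiles of mixtures.

Closest to our argument, Xia and Pan [2025] start from the same link between quantiles and probabilities (their Lemma 1). They obtain policy iteration algorithms for the lower quantile of finite-horizon and steady-state rewards. Their route passes through a bilevel characterization of the optimal value, and their Theorem 1 again uses its predecessor. None of these later works treats the general preferences or the undiscounted infinite sums considered here.

## 7 Conclusion

The results of GWX follow from one order-theoretic lemma and the existence of policies that maximize the probability of a target. Both have short direct proofs. The tools are standard, and the simplification comes from arranging them so that the envelopes, the predecessor and the auxiliary total-reward model are no longer needed.

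## 8 Supplementary Material

**Lemma 1.** *If $\pi$ maximizes the probability of a target $U$, with maximum $p$, then $p$ passes $\iff q^\pi\in U\iff q^*\in U$.*

*Proof.* We claim that every policy $\sigma$ satisfies
$$q^\sigma\in U\iff\mathbb P^\sigma(W\in U)\text{ passes}. \tag{2}$$
This is clear if $U$ is $\emptyset$ or $L$, since $0$ fails and $1$ passes. Otherwise let $u=\min U$ and $\ell=\max(L\setminus U)$. For the upper quantile, $q^\sigma\succeq u$ holds exactly when $\mathbb P^\sigma(W\succeq u)\ge1-\tau$. For the lower quantile, $q^\sigma\succ\ell$ holds exactly when $\mathbb P^\sigma(W\preceq\ell)<\tau$. Each of these statements is (2).

Taking $\sigma=\pi$ gives the first equivalence. Since $p$ is the maximum, (2) also shows that $p$ passes exactly when some $q^\sigma$ lies in $U$. As $U$ is upward closed, this means $q^*\in U$. ∎

**Lemma 2.** *Algorithm 2 computes $\mathit{solve}(U)$.*

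*Proof.* We show by downward induction that, from a $t$-history ending in state $s$ with wealth $x$, every policy finishes in $U$ with probability at most $V_t(s,x)$, and that the returned policy attains this bound. For $t=T$ this is the definition of $V_T$. For $t<T$, playing $a$ gives at most $(P_aV_{t+1})(s,x)$, with equality if the returned policy is followed afterwards. Any average of these numbers is at most their maximum $V_t(s,x)$, which $\delta_t(s,x)$ attains. ∎

**Proposition 1.** *Algorithm 1 stops within the stated numbers of calls, and its output is ε-optimal.*

*Proof.* Whichever thresholds are tested, the loop preserves
$$\underline w\preceq q^{\pi^*}\preceq q^*\preceq\overline w. \tag{3}$$
Indeed, (3) holds initially. By Lemma 1, a pass gives $q^\pi\in U_w$, hence $w\preceq q^\pi$. A failure gives $q^*\notin U_w$, hence $q^*\preceq w$. So once $d(\underline w,\overline w)\le\varepsilon$, the policy $\pi^*$ is ε-optimal by (1).

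Next consider the added exit, where every threshold in $[\underline w,\overline w]$ has been tested. Suppose $q^{\pi^*}\prec q^*$. Take $w=q^{\pi^*}$ for the lower quantile and $w=q^*$ for the upper one, so that $U_w$ contains $q^*$ but not $q^{\pi^*}$. This threshold was tested by (3), and it passed by Lemma 1. Since $\underline w$ never decreases, the last pass was at $\underline w\succeq w$. It gave $q^{\pi^*}\in U_{\underline w}\subseteq U_w$, a contradiction. So $\pi^*$ is optimal at this exit.

On a finite scale the loop stops because no test is repeated. For the counts, note that thresholds strictly between $\underline w$ and $\overline w$ are always untested. Each call therefore halves a real interval, or reduces a rank gap $g\ge2$ to at most $\lceil g/2\rceil$. Once the rank gap is $1$, at most two thresholds remain. ∎

**Proposition 2.** *At finite horizon, some deterministic wealth-Markovian policy is optimal.*

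*Proof.* Run Algorithm 2 on $U=\{x\in L:x\succeq q^*\}$. Since $q^*\in U$, Lemmas 1 and 2 show that the returned policy $\pi$ satisfies $q^\pi\succeq q^*$. ∎

**Lemma 3.** *For rewards of one sign, real $w$, and $U=\{x\in L:x\ge w\}$ or $\{x\in L:x>w\}$, some stationary deterministic wealth-Markovian policy maximizes $\mathbb P^\pi(W\in U)$.*

*Proof.* Fix an ordering of the actions. For $0<\gamma<1$ and an initial state and wealth $(s,x)\in\mathcal S\times D$, put
$$J^\pi_\gamma(s,x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_{s,x}(W_t\in U),\qquad V_\gamma=\sup_\pi J^\pi_\gamma\in[0,1].$$
Let $\delta_\gamma(s,x)$ be the first action that maximizes $(P_aV_\gamma)(s,x)$. Conditioning on the first step of an arbitrary policy gives
$$V_\gamma(s,x)\le(1-\gamma)\mathbf 1_U(x)+\gamma\,(P_{\delta_\gamma(s,x)}V_\gamma)(s,x).$$
Iterating $n$ times yields $V_\gamma\le J_\gamma^{\delta_\gamma}+\gamma^n$. Hence the stationary policy $\delta_\gamma$ maximizes $J_\gamma$.

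If $|x|>|w|$, the wealth stays strictly on the same side of $w$ forever, because the rewards have one sign. All actions then tie, and $\delta_\gamma(s,x)$ is the first action. Only finitely many pairs have $|x|\le|w|$, so there are only finitely many distinct rules $\delta_\gamma$. One of them, $\delta$, occurs along a sequence $\gamma_k\to1$. For every policy $\pi$ and every $k$,
$$J^\delta_{\gamma_k}(s_0,0)\ge J^\pi_{\gamma_k}(s_0,0). \tag{4}$$

On each trajectory, the monotone sequence $W_t\in D$ is eventually constant or tends to $\pm\infty$. In both cases $\mathbf 1_U(W_t)\to\mathbf 1_U(W)$. By bounded convergence, $\mathbb P^\sigma(W_t\in U)\to\mathbb P^\sigma(W\in U)$ for every policy $\sigma$. The weighted averages $J^\sigma_\gamma(s_0,0)$ have the same limit as $\gamma\to1$, since the weight of any fixed initial segment tends to zero. Letting $k\to\infty$ in (4) gives $\mathbb P^\delta(W\in U)\ge\mathbb P^\pi(W\in U)$. ∎

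**Proposition 3.** *In cases (i) and (ii), some stationary deterministic wealth-Markovian policy is optimal.*

*Proof.* In both cases the values $q^\pi$ have a real upper bound, so $q^*$ is attained. If $q^*=-\infty$, every policy is optimal. Otherwise apply Lemma 3 to $U=\{x\in L:x\ge q^*\}$. Since $q^*\in U$, Lemma 1 shows that the resulting policy $\delta$ satisfies $q^\delta\ge q^*$. ∎
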